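# A Unit-Consistent Completion Algorithm Beyond Rank One via Latent Phases for Recommendation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a recommender system (RS) for the setting in which every user applies a separate, unknown unit to each of several latent attributes. The units are never estimated. They are turned into complex phases, and predictions are recovered by Fourier inversion. For a positive matrix with $N$ rows and columns in total, of which $T$ entries are revealed in any order, we prove three properties: (1) exact unit consistency, (2) a root-mean-square clipped relative error that exceeds the relative error of the best matrix of nonnegative rank $r$ by at most $O(r\sqrt{N/T})$, with no dependence on coherence, conditioning or dynamic range, and (3) minimax optimality, up to a constant, in terms of a complexity measure that we call latent width. The algorithm runs in polynomial time and is not told $r$. Consensus ordering can be added at small cost. A variant predicts integer max-plus products of inner dimension $r$ exactly, with $O(r^2N)$ mistakes.

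## 1 Introduction

A recommender must combine ratings from users who do not share a scale. Nguyen, Truong and Uhlmann [1] therefore ask for unit consistency (UC): rescaling a row or column of the data should rescale the corresponding predictions and change nothing else. Their motivation is that each user judges the attributes of a product in personal units that no system can observe. Their algorithm needs neither random sampling nor tuning. For matrices, however, its imputed entries lie on a rank-one matrix. Any two users thus receive the same ranking of the products that neither has rated.

Taken literally, that motivation describes a richer model,
$$B_{ij}=\sum_{k=1}^r a_{ik}b_{jk},$$
where $b_{jk}>0$ is the amount of attribute $k$ in product $j$, and $a_{ik}>0$ is the unit that user $i$ applies to it. The natural unit-free measure of accuracy is relative error. Once $r\ge2$, no normalization of rows and columns removes the units. For example, every rescaling of $\left(\begin{smallmatrix}K&1\\1&K\end{smallmatrix}\right)$ has two entries whose ratio is at least $K$, so an additive error bound says little about its small entries. Can this model be learned efficiently, in relative error, from an arbitrary observation pattern, however different the units are?

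We show that it can. Our algorithm is unit consistent, and on every sequence of positive ratings its total clipped squared relative error $L$ satisfies
$$\sqrt L\le\sqrt{L_B}+O\big(w\sqrt N\big)$$
for all positive matrices $B$ simultaneously (Theorem 3). Here $L_B$ is at most the total squared relative error of $B$, and $w$ is its latent width. The width is at most the nonnegative rank. It is $O(\sqrt r)$ for any rescaling of a rank-$r$ matrix on a fixed rating scale. The term $w\sqrt N$ is optimal even if the units are known (Theorem 4). We also obtain exact prediction of max-plus matrices and graph distances (Theorem 5), and a completion rule with consensus ordering that is accurate under every sampling distribution (Theorem 7).

Two ideas drive the proof. First, raising a number to an imaginary power turns a change of units into a change of phase, which does not affect a positive semidefinite constraint. Second, the algorithm predicts the *largest* value that its model supports, and tests that model only at or above a fixed fraction of the true rating. No attribute of a well-fitting $B$ is much larger than such a test value, so the dynamic range never enters the bound.

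## 2 Related Works

The UC framework is developed in [1, 2] and applied to black-box recommenders in [3]. Exact low-rank completion [4] assumes uniform sampling and incoherence, and order-optimal sample bounds in that setting have recently been reported [5, 6]. Kelner et al. [7] recover most of a matrix without incoherence, still under uniform sampling. Exact nonnegative factorization is NP-hard even with no missing entries [8], and our algorithm does not compute a factorization. Min-plus low-rank approximation is studied in [9].

The closest results concern arbitrary sampling. They are the max-norm bounds of Srebro and Shraibman [10] and the online matrix predictors of Hazan, Kale and Shalev-Shwartz [11], Christiano [12], and Moridomi, Hatano and Takimoto [13], together with the binary mistake bounds of [14]. These bounds use a common scale for all entries. Converting them to relative error costs a power of the ratio between the largest and smallest entries. Applying them to logarithms still leaves a dependence on that ratio, and logarithms do not preserve rank. Scale-invariant online regression [15] treats the scales of observed features, whereas ours are latent. To our knowledge, no earlier polynomial-time method attains small relative error at nonnegative rank $r$ from $N\operatorname{poly}(r)$ observations under arbitrary sampling.

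Several of our tools are borrowed. Log-determinant potentials for matrix prediction appear in [12, 13]. Choosing a prediction that neutralizes the next update is defensive forecasting [16], and our threshold follows online gradient descent [17]. Unknown offsets are represented by phases in synchronization [18], and Cauchy frequencies are the random features of the Laplace kernel [19]. Lemma 1 is a continuous version of the search for large Fourier coefficients in [20, 21]. We prove each of these ingredients in the form needed.

## 3 Method

### 3.1 Problem Set Up

Users and products are indexed by disjoint sets of sizes $I_1$ and $I_2$, and $N=I_1+I_2$. In round $t=1,\dots,T$, a pair $(i_t,j_t)$ is announced, the RS outputs $X_t\ge0$, and a rating $y_t>0$ is revealed. Pairs and ratings may be chosen by an adaptive adversary, and pairs may repeat. Logarithms are natural, and $\iota=\sqrt{-1}$.

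The first rating of a new user can be any positive number, so the error has to be clipped. Fix $\kappa\ge2$ and put
$$v_t=\min\{\kappa,\max\{1/\kappa,\,X_t/y_t\}\},\qquad \ell(X_t,y_t)=(v_t-1)^2,\qquad L=\sum_{t=1}^T\ell(X_t,y_t).$$
The number $\kappa$ only specifies the loss, and the reader may take $\kappa=2$. An output of $0$ is an abstention and is charged as an underestimate.

**Definition 1 (Latent Width).** A positive matrix $B$ has *latent width at most $w$* if it is a finite sum
$$B_{ij}=\sum_k a_{ik}b_{jk}\langle p_{ik},q_{jk}\rangle, \tag{1}$$
with units $a_{ik},b_{jk}>0$ and real vectors $p_{ik},q_{jk}$, such that every $\langle p_{ik},q_{jk}\rangle$ is either $0$ or at least $1$, and
$$\sum_k\|p_{ik}\|^2\le w,\qquad \sum_k\|q_{jk}\|^2\le w\qquad\text{for all }i,j.$$

Necessarily $w\ge1$. The units and the number of attributes are unrestricted. Width is subadditive and is unchanged by row and column scaling. There are two basic examples.

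* **Nonnegative factorizations.** Let $B=UV^{\mathsf T}$ with $U,V\ge0$, where each row of $U$ and $V$ has at most $r$ nonzero entries. This includes nonnegative rank $r$. Taking $p_{ik}$ and $q_{jk}$ to be the indicators of the nonzero entries gives $w\le r$.
* **Ordinary rank in unknown units.** Let $B_{ij}=a_ib_jY_{ij}$, where $Y$ has rank $r$ and entries in $[1,R]$. By [22], a rank-$r$ matrix with entries bounded by $R$ can be written as $\langle p_i,q_j\rangle$ with $\|p_i\|^2,\|q_j\|^2\le R\sqrt r$. Hence $w\le R\sqrt r$.

### 3.2 Algorithms

For each past round $u$, the RS stores the pair $(i_u,j_u)$, a test point $s_u\in\mathbb R$ and a feedback value $g_u\in[-1,1]$. Define
$$V_t=\sum_{u\le t}g_u^2,\qquad \tau_0=4,\qquad \tau_t=\sqrt{16+V_{t-1}/N},\qquad \varepsilon_t=\frac1{5t^2}.$$
Algorithm 1 processes this history at a single frequency.

> **Algorithm 1: Learning Latent Phases**
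>
> **Input:** a frequency $\theta\in\mathbb R$, the history, and the current pair $(i_t,j_t)$. **Output:** $f_t(\theta)\in\mathbb C$.
>
> Start from the $N\times N$ matrix $H=4I$. For $u=1,\dots,t$, with $(i,j)=(i_u,j_u)$:
>
> * **Step 1.** Add $(\tau_u-\tau_{u-1})I$ to $H$.
> * **Step 2.** For $l=i$ and then $l=j$, add $\max\{0,\ \tau_u-1/(H^{-1})_{ll}\}$ to $H_{ll}$.
> * **Step 3.** Set $f_u(\theta)=\tau_u(H^{-1})_{ij}$. If $u=t$, return this value.
> * **Step 4.** Subtract $g_ue^{\iota\theta s_u}$ from $H_{ij}$ and its conjugate from $H_{ji}$.

For a symmetric probability density $\nu$, define the *score*
$$F_t(x)=\mathbb E_{\theta\sim\nu}\big[f_t(\theta)e^{-\iota\theta x}\big]. \tag{2}$$
Theorem 1 shows that $H$ remains positive definite and that $|f_t|\le1$. Also $f_t(-\theta)=\overline{f_t(\theta)}$. Hence $F_t$ is real and continuous, and it vanishes at infinity by the Riemann–Lebesgue lemma.

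> **Algorithm 2: Relative-Error Completion**
>
> Let $\nu$ be the standard Cauchy density and let $c_1=1$. In round $t$:
>
> * **Step 1.** Let $x_t$ be the largest $x$ with $F_t(x)\ge c_t+\varepsilon_t$, or $-\infty$ if there is none. Output $X_t=e^{x_t}$.
> * **Step 2.** On seeing $y_t$, store $s_t=\log\max\{X_t,\,y_t/\kappa\}$ and $g_t=v_t(1-v_t)/\kappa^2$.
> * **Step 3.** Let $c_{t+1}$ be the point of $[0,1]$ nearest to $c_t-g_t/\tau_t$.

**A Max-Plus Variant.** Suppose that $y_t\in\mathbb Z\cup\{-\infty\}$ is to be predicted exactly. Let $\nu$ be uniform on $[-\pi,\pi]$. Predict the largest *integer* $x_t$ with $F_t(x_t)\ge c_t+\varepsilon_t$, or $-\infty$ if there is none. Store
$$(s_t,g_t)=\begin{cases}(x_t,-1)&\text{if }x_t>y_t,\\ (y_t,+1)&\text{if }x_t<y_t,\\ (0,0)&\text{if }x_t=y_t,\end{cases}$$
and update $c_t$ as in Algorithm 2.

In both algorithms, if $g_t<0$ then $s_t=x_t$, so $F_t(s_t)\ge c_t$. If $g_t>0$, then maximality of $x_t$ gives $F_t(s_t)\le c_t+\varepsilon_t$, using continuity when $s_t=x_t$. Therefore, whatever $y_t$ is,
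$$g_t\,(F_t(s_t)-c_t)\le3\varepsilon_t. \tag{3}$$
The accuracy proofs use no other property of the prediction. The factor $3$ leaves room for the approximate computation in Section 3.3.6.

### 3.3 Theoretical Analyses

#### 3.3.1 Calibration

**Theorem 1 (Calibration).** *For any history, the matrix $H$ in Algorithm 1 remains positive definite and $|f_t(\theta)|\le1$. Suppose further that $c_t$ is updated as in Algorithm 2 and that (3) holds in every round. Let $Q^\theta$ be any continuous family of Hermitian positive semidefinite $N\times N$ matrices with diagonal entries at most $1$, and put*
$$F_t^Q=\mathbb E_{\theta\sim\nu}\operatorname{Re}\big(Q^\theta_{i_tj_t}e^{-\iota\theta s_t}\big).$$
*Then for every $\gamma\in[0,1]$,*
$$\sum_{t=1}^Tg_t\,(F^Q_t-\gamma)\le6N+12\sqrt{NV_T}. \tag{4}$$

*Proof.* Fix $\theta$ and run all four steps of Algorithm 1 for rounds $1,\dots,T$. For positive definite $H$, define
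$$\Phi(H,\tau)=\operatorname{tr}H-N\tau-\tau\log\det(H/\tau).$$
Each eigenvalue $\lambda$ of $H$ contributes $\lambda-\tau-\tau\log(\lambda/\tau)\ge0$. Thus $\Phi\ge0$, and initially $\Phi(4I,4)=0$.

Step 1 increases $\tau$ and all eigenvalues at the same rate. Along this path, the contribution of an eigenvalue has derivative $\log(\tau/\lambda)+1-\tau/\lambda\le0$. So $\Phi$ does not increase.

In Step 2, adding $\alpha$ to $H_{ll}$ increases $1/(H^{-1})_{ll}$ by exactly $\alpha$, by the Sherman–Morrison formula. The derivative of $\Phi$ in $\alpha$ is $1-\tau(H^{-1})_{ll}$, which is nonpositive throughout the addition. The addition cannot increase any diagonal entry of $H^{-1}$. After Step 2, the $2\times2$ block $K$ of $\tau_tH^{-1}$ on $\{i_t,j_t\}$ is therefore positive definite with diagonal at most $1$. In particular $|f_t(\theta)|\le1$ and $\|K\|_F\le2$.

Step 4 replaces $H$ by $H-E_t$, where $E_t$ has zero diagonal and is supported on $\{i_t,j_t\}$. Its $2\times2$ block $E'$ is $g_t$ times a unitary matrix. The Hermitian matrix $H^{-1/2}E_tH^{-1/2}$ has the same nonzero eigenvalues as $KE'/\tau_t$. The two eigenvalues $\lambda_1,\lambda_2$ of $KE'/\tau_t$ are thus real, and
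$$\lambda_1+\lambda_2=\frac{2g_t}{\tau_t}\operatorname{Re}\big(f_t(\theta)e^{-\iota\theta s_t}\big),\qquad \lambda_1^2+\lambda_2^2\le\frac{\|KE'\|_F^2}{\tau_t^2}\le\frac{4g_t^2}{\tau_t^2}\le\frac14.$$
Hence $H-E_t$ is positive definite, which proves the first assertion by induction. The trace of $H$ is unchanged, so $\Phi$ changes by $-\tau_t\log[(1-\lambda_1)(1-\lambda_2)]$. Using $-\log(1-\lambda)\le\lambda+\lambda^2$ for $|\lambda|\le1/2$ and summing over rounds, the final matrix satisfies
$$\Phi(H,\tau_T)\le2\sum_tg_t\operatorname{Re}\big(f_t(\theta)e^{-\iota\theta s_t}\big)+4\sum_t\frac{g_t^2}{\tau_t}. \tag{5}$$

For a lower bound, let $Q'=(I+Q^\theta)/2$. Its diagonal is at most $1$, and $\det Q'\ge2^{-N}$. The diagonal of $H$ is positive and its off-diagonal part is $-\sum_tE_t$, so
$$\operatorname{tr}(HQ')\le\operatorname{tr}H-\sum_tg_t\operatorname{Re}\big(Q^\theta_{i_tj_t}e^{-\iota\theta s_t}\big).$$
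The inequality $\Phi(Q'^{1/2}HQ'^{1/2},\tau_T)\ge0$ now gives
$$\sum_tg_t\operatorname{Re}\big(Q^\theta_{i_tj_t}e^{-\iota\theta s_t}\big)\le\Phi(H,\tau_T)+N\tau_T\log2.$$
Combining this with (5) and averaging over $\theta$,
$$\sum_tg_tF_t^Q\le2\sum_tg_tF_t(s_t)+N\tau_T\log2+4\sum_t\frac{g_t^2}{\tau_t}. \tag{6}$$

It remains to account for the threshold. For $c\in[0,1]$, projection onto $[0,1]$ does not increase the distance to $c$. Hence
$$2g_t(c_t-c)\le\tau_t\big[(c_t-c)^2-(c_{t+1}-c)^2\big]+g_t^2/\tau_t.$$
Since $\tau_t$ is nondecreasing, summation gives $2\sum_tg_t(c_t-c)\le\tau_T+\sum_tg_t^2/\tau_t$. Take $c=\gamma/2$ and use (3), (6) and $\sum_t3\varepsilon_t<1$ to obtain
$$\sum_tg_t(F_t^Q-\gamma)\le2+(1+N\log2)\,\tau_T+5\sum_t\frac{g_t^2}{\tau_t}.$$
We have $\tau_t\ge\sqrt{V_t/N}$, so $g_t^2/\tau_t\le2\sqrt N(\sqrt{V_t}-\sqrt{V_{t-1}})$, and the last sum is at most $2\sqrt{NV_T}$. Also $\tau_T\le4+\sqrt{V_T/N}$, and $1+N\log2\le1.2N$ because $N\ge2$. These bounds give (4). ∎

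#### 3.3.2 Unit Consistency

**Theorem 2 (Unit Consistency).** *Let $\alpha_i,\beta_j>0$. If every $y_t$ is replaced by $\alpha_{i_t}\beta_{j_t}y_t$, then every output $X_t$ of Algorithm 2 is replaced by $\alpha_{i_t}\beta_{j_t}X_t$.*

*Proof.* Suppose inductively that, for all $u<t$, the feedback $g_u$ is unchanged and $s_u$ is shifted by $\log(\alpha_{i_u}\beta_{j_u})$. Then $c_t$ and $\tau_1,\dots,\tau_t$ are unchanged. Let $U$ be the diagonal unitary matrix with entries $\alpha_i^{\iota\theta}$ on users and $\beta_j^{-\iota\theta}$ on products.

Conjugation by $U$ fixes diagonal matrices and the diagonal of $H^{-1}$. It also carries each old update in Step 4 to the new one. So $H$ becomes $UHU^*$ throughout Algorithm 1, and $f_t(\theta)$ is multiplied by $(\alpha_{i_t}\beta_{j_t})^{\iota\theta}$. By (2), the score is translated by $\log(\alpha_{i_t}\beta_{j_t})$, and so is $x_t$. The ratio $X_t/y_t$ is unchanged, which extends the induction hypothesis to round $t$. ∎

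#### 3.3.3 Relative Error

**Theorem 3 (Relative Error).** *For every sequence of pairs and positive ratings, and every positive matrix $B$ of latent width at most $w$, Algorithm 2 satisfies*
$$\sqrt L\le\sqrt{L_B}+49\kappa^2w\sqrt N,\qquad\text{where}\quad L_B=\sum_{t=1}^T\min\Big\{\Big(\frac{B_{i_tj_t}}{y_t}-1\Big)^2,\ 5\kappa^3w\Big\}.$$

*Proof.* Fix a decomposition (1). Assign to user $i$ and product $j$ the complex vectors
$$w^{-1/2}\big((a_{ik}/2\kappa)^{\iota\theta}\,p_{ik}\big)_k\qquad\text{and}\qquad w^{-1/2}\big(b_{jk}^{-\iota\theta}\,q_{jk}\big)_k .$$
They have norm at most $1$, whatever the units are. Let $P^\theta$ have these vectors as its rows, and put $Q^\theta=P^\theta(P^\theta)^*$. This family satisfies the conditions of Theorem 1.

Consider one round and drop the index $t$. Write
$$Y_k=\langle p_{ik},q_{jk}\rangle,\qquad z_k=a_{ik}b_{jk}e^{-s},\qquad d=v-1,\qquad \delta=B_{ij}/y-1.$$
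The Cauchy distribution has $\mathbb E\,e^{\iota\theta x}=e^{-|x|}$. Therefore
$$R:=2\kappa w\,F^Q=\sum_kY_k\min\{z_k,\ 4\kappa^2/z_k\}. \tag{7}$$
We need two facts about $R$.

(a) Since $Y_k\ge0$, $e^s\ge vy$ and $|Q^\theta_{ij}|\le1$, we have
$$0\le R\le B_{ij}e^{-s}\le(1+\delta)/v\qquad\text{and}\qquad R\le2\kappa w.$$

(b) If $d<0$ and $\delta\le1$, then $R=(1+\delta)/v$. Indeed, $d<0$ implies $e^s=vy$. Every $k$ with $Y_k\ne0$ has $Y_k\ge1$, so $z_k\le B_{ij}e^{-s}=(1+\delta)/v\le2\kappa$. For these $k$, the minimum in (7) equals $z_k$.

We claim that
$$2d\,(v-vR)\ \ge\ d^2-\min\{\delta^2,\ 5\kappa^3w\}. \tag{8}$$
If $d\ge0$, use (a). If $d<0$ and $\delta\le1$, use (b). In both cases the left side is at least
$$2d(d-\delta)=d^2-\delta^2+(d-\delta)^2\ge d^2-\delta^2.$$
If $d<0$ and $\delta>1$, then $R\ge0$ shows that the left side is at least
$$2d(1+d)=d^2-1+(1+d)^2\ge d^2-\delta^2.$$
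Finally, $|dv|\le\kappa^2$ and $|1-R|\le2\kappa w$ in every case. So the left side is also at least $-4\kappa^3w\ge d^2-5\kappa^3w$. This proves (8).

The left side of (8) equals $4\kappa^3w\,g\,(F^Q-\gamma)$ with $\gamma=1/(2\kappa w)$. Also $|g|\le|d|/\kappa$, so $V_T\le L/\kappa^2$. Summing (8) and applying Theorem 1 gives
$$L-L_B\le24\kappa^3wN+48\kappa^2w\sqrt{NL}.$$
Put $Z=\kappa^2w\sqrt N$. Since $\kappa w\ge2$, the first term on the right is at most $12Z^2$. Hence $(\sqrt L-24Z)^2\le L_B+588Z^2$, and so $\sqrt L\le\sqrt{L_B}+49Z$. ∎

In particular, take $\kappa=2$ and suppose the ratings are entries of a matrix of nonnegative rank $r$. For each $\epsilon\le1/2$, all but $O(r^2N/\epsilon^2)$ predictions are within a factor $1\pm\epsilon$ of the truth, in any order of arrival. Each arbitrarily corrupted rating adds only $O(r)$ to the bound on $L$.

#### 3.3.4 Optimality

**Theorem 4 (Optimality).** *Let $1\le r\le\min\{I_1,I_2\}$. For every randomized algorithm there is a matrix with entries in $\{1,3\}$, nonnegative rank at most $r$ and latent width at most $w=3\sqrt r$, together with a sequence of its entries, on which*
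$$\mathbb EL\ge rN/16=w^2N/144.$$

*Proof.* By symmetry assume $I_2\ge N/2$. Fill the first $r$ rows independently and uniformly from $\{1,3\}$, and let every other row copy the first. The nonnegative rank is at most $r$. For the width, use one attribute with all units equal to $1$. Let $p_i$ be $(9r)^{1/4}$ times the appropriate coordinate vector of $\mathbb R^r$, and let $q_j$ be $(9r)^{-1/4}$ times the first $r$ entries of column $j$.

Reveal the $rI_2$ random entries in a fixed order. A prediction $X\ge3/2$ loses at least $1/4$ if $y=1$, and a prediction $X\le3/2$ loses at least $1/4$ if $y=3$. Each round therefore costs at least $1/8$ in expectation, and some choice of the matrix attains the average. ∎

#### 3.3.5 Exact Max-Plus Completion

**Theorem 5 (Exact Prediction).** *Let $B_{ij}=\max_k(a_{ik}+b_{jk})$ with $a_{ik},b_{jk}\in\mathbb Z\cup\{-\infty\}$, where each user and each product has at most $r\ge1$ finite coefficients. Suppose $y_t=B_{i_tj_t}$ in all but $C$ rounds. Then the max-plus variant makes at most $600r^2N+4rC$ mistakes.*

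*Proof.* Let $P^\theta$ have rows $r^{-1/2}(e^{\iota\theta a_{ik}})_k$ and $r^{-1/2}(e^{-\iota\theta b_{jk}})_k$, with zeros in place of infinite coefficients. Put $Q^\theta=P^\theta(P^\theta)^*$. Since $\nu$ is uniform and $s_t$ is an integer,
$$F_t^Q=\frac1r\,\#\{k:\ a_{i_tk}+b_{j_tk}=s_t\}\in[0,1].$$
Take $\gamma=1/(2r)$ and consider a mistake with $y_t=B_{i_tj_t}$. If $x_t>y_t$, then $s_t$ exceeds every term, so $F_t^Q=0$ and $g_t=-1$. If $x_t<y_t$, then $s_t$ equals the largest term, so $F_t^Q\ge1/r$ and $g_t=1$. Either way, $g_t(F_t^Q-\gamma)\ge\gamma$. On any other mistake this quantity is at least $\gamma-1$.

The number of mistakes is $M=V_T$. Theorem 1 now gives
$$M\le2rC+12rN+24r\sqrt{NM}\le2rC+12rN+288r^2N+M/2.$$
Rearranging proves the claim. ∎

**Corollary 1 (Graph Distances).** *Consider an unknown undirected graph on $n\ge2$ vertices, with treewidth $h\ge1$ and nonnegative integer edge lengths. Its shortest-path distances can be predicted exactly, in any order, with $O(h^2n\log^2n)$ mistakes.*

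*Proof.* We use the standard hub labeling [23, 24]. Recursively split each connected piece, by removing at most $h+1$ vertices, into pieces of at most half its size. The hubs of a vertex are the separator vertices of all pieces that contain it, so there are $O(h\log n)$ of them. A shortest path meets the separator of the smallest piece containing the whole path. Hence $-\operatorname{dist}(i,j)$ is the maximum of $-\operatorname{dist}(i,k)-\operatorname{dist}(k,j)$ over common hubs $k$. Apply Theorem 5 with $N=2n$. ∎

#### 3.3.6 Computational Complexity

We count arithmetic operations, elementary functions and random draws at unit cost. Algorithm 1 evaluates $f_t(\theta)$ in $O(tN^3)$ operations. It remains to locate the large values of the score without scanning its whole domain.

**Lemma 1 (Locating Large Scores).** *Let $\nu$ be either density of Section 3.2, let $|f|\le1$, and put $F(x)=\mathbb E_\nu[f(\theta)e^{-\iota\theta x}]$. Then $|F(x)-F(x')|\le2|x-x'|^{1/2}$. Given an interval $W$ of length at least $2$ and $\varepsilon,\eta\in(0,1)$, one can find $O(\varepsilon^{-4})$ closed unit intervals that cover $\{x\in W:|F(x)|\ge\varepsilon\}$ with probability at least $1-\eta$. This takes $\operatorname{poly}(\log|W|,1/\varepsilon,\log(1/\eta))$ operations and evaluations of $f$.*

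*Proof.* Both densities satisfy $\nu\le1/\pi$ and $\mathbb E|\theta|^{1/2}\le\sqrt2$. The continuity bound follows from $|e^{\iota z}-1|\le\sqrt{2|z|}$. Plancherel's theorem gives $\int|F|^2=2\pi\int|f\nu|^2\le2$.

For an interval $J$ with centre $m$ and length $h\ge1$, define
$$\mathcal E(J)=\int|F(x)|^2e^{-|x-m|/h}\,dx.$$
If $|F(x)|\ge\varepsilon$ at some $x\in J$, then $|F|\ge\varepsilon/2$ within distance $\varepsilon^2/16$ of $x$. Hence $\mathcal E(J)\ge\varepsilon^4/(32e)\ge\varepsilon^4/90$. On the other hand, over a partition into intervals of length $h$, the weights $e^{-|x-m|/h}$ sum to at most $4$. Thus $\sum_J\mathcal E(J)\le8$.

Let $\theta\sim\nu$ and let $\xi$ be an independent standard Cauchy variable. Writing $e^{-|x-m|/h}=\mathbb E\,e^{\iota\xi(x-m)/h}$ and using Plancherel's theorem again,
$$\mathcal E(J)=\mathbb E\Big[2\pi\,e^{-\iota\xi m/h}\,\nu(\theta+\xi/h)\,f(\theta+\xi/h)\,\overline{f(\theta)}\Big].$$
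The random variable has modulus at most $2$. By Hoeffding's inequality, $O(\varepsilon^{-8}\log(2/\eta'))$ samples estimate $\mathcal E(J)$ within $\varepsilon^4/360$, except with probability $\eta'$.

Enlarge $W$ so that its length is a power of two, and bisect repeatedly down to length $1$. Keep an interval only if its estimate is at least $\varepsilon^4/180$. If all estimates are accurate, no required point is lost and at most $2880\varepsilon^{-4}$ intervals are kept at each level. Abort if that number is exceeded. There are $O(\varepsilon^{-4}\log|W|)$ estimates, so a union bound completes the proof. ∎

**Theorem 6 (Polynomial Time).** *Suppose we are given $\Delta\ge1$ such that, for some unknown positive $\alpha,\beta$, all ratings satisfy $|\log(y_t/(\alpha_{i_t}\beta_{j_t}))|\le\Delta$. Then Algorithm 2 has a randomized implementation that uses $\operatorname{poly}(N,t,\log\Delta,\log(1/\eta))$ operations in round $t$ and satisfies Theorem 3 with probability at least $1-\eta$. It is unit consistent for each fixed outcome of its random draws. The max-plus variant satisfies Theorem 5 with the same time and probability bounds if every finite $y_t$ has $|y_t|\le\Delta$.*

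*Proof.* Consider the bipartite graph of earlier pairs. If $i_t$ and $j_t$ lie in different components, they lie in different diagonal blocks of $H$. Then $F_t=0$, and we output $0$.

Otherwise choose a simple path from $i_t$ to $j_t$ by a rule that depends only on the pairs. Let $x^0$ be the alternating sum of the log-ratings along it, starting with a plus sign. The units of the interior vertices cancel, so $|x^0-\log y_t|\le N\Delta$. Put $W=[x^0-N\Delta-\log\kappa,\ x^0+N\Delta]$, where $\kappa$ is regarded as a constant.

Apply Lemma 1 with $\varepsilon=\varepsilon_t$. In each returned interval, place a grid of spacing at most $\varepsilon_t^2/4$ that includes both endpoints. Estimate $F_t$ within $\varepsilon_t$ at each grid point by sampling (2). Let $x_t$ be the largest grid point whose estimate is at least $c_t+\varepsilon_t$, or $-\infty$ if there is none. Use fresh randomness, with total failure probability at most $\eta/(2t^2)$ in round $t$.

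Assume that nothing fails. If $x_t$ is finite then $F_t(x_t)\ge c_t$, which gives (3) when $g_t<0$. If $x\in W$ has $F_t(x)>c_t+3\varepsilon_t$, then the next grid point at or above $x$ has score greater than $c_t+2\varepsilon_t$, so $x_t\ge x$. Thus $F_t\le c_t+3\varepsilon_t$ on $W\cap(x_t,\infty)$. When $g_t>0$ we have $x_t\le s_t<\log y_t$ and $[s_t,\log y_t]\subseteq W$, so continuity gives (3). The proof of Theorem 3 now applies unchanged.

A change of units translates $x^0$ and $F_t$ by the same amount. Performing the search in the coordinate $x-x^0$ makes every step of it independent of the units, and the induction of Theorem 2 goes through.

For the max-plus variant, take $W=[-\Delta,\Delta]$ and use the integers of the returned intervals as the grid. Then (3) follows in the same way. ∎

The bound $\Delta$ affects only the running time, and only through $\log\Delta$.

## 4 Recommendation System Procedure

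We now return to completion from a fixed data set. Let $A$ be any positive matrix and $\mu$ any probability distribution on its entries. We observe $A$ at $m$ independent draws from $\mu$.

We use consensus ordering as formalized in [2, Definition 3.8]. If two products have the same nonempty set of raters, and all of those raters prefer the second product, then the predictions for the other users must prefer it too. The same is required with users and products exchanged. We ask for this within each component of the observation graph. Under the full-support assumption of [1], there is only one component.

The matrix completion algorithm MCA of [1] fits $\log A_{ij}$ on the observed entries by $\phi_i+\psi_j$ in least squares, and predicts $e^{\phi_i+\psi_j}$. This value is unique within a component. We set it to $0$ across components.

**Definition 2 (Completion Rule).** Call a row or column *tied* if another row or column, respectively, has the same nonempty set of observed positions. Draw $t$ uniformly from $\{1,\dots,m+1\}$ and define $\widehat A$ as follows.

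1. Copy the observed entries.
2. On unobserved entries in a tied row or column, use MCA.
3. On every other entry $(i,j)$, use the output of Algorithm 2 for the pair $(i,j)$ after the first $t-1$ observations.

**Theorem 7 (Consensus Ordering and Accuracy).** *The rule $\widehat A$ is unit consistent and satisfies consensus ordering. Let $B$ have latent width at most $w$, and put $\mathcal R_B=\mathbb E_{(i,j)\sim\mu}(B_{ij}/A_{ij}-1)^2$. For a fresh entry $(i,j)\sim\mu$,*
$$\mathbb E\,\ell(\widehat A_{ij},A_{ij})\le\Big(\sqrt{\mathcal R_B}+49\kappa^2w\sqrt{\tfrac N{m+1}}\Big)^2+\frac{2\kappa^2N(1+\log N)}{m+1}.$$

*Proof.* Which case of Definition 2 applies depends only on the observed positions. Each case is unit consistent: a rescaling shifts $\phi$ and $\psi$ in the second, and Theorem 2 covers the third.

Let products $j,j'$ have the same nonempty rater set $S$. Both are tied, so their missing entries come from MCA. Its normal equations give
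$$\psi_{j'}-\psi_j=\frac1{|S|}\sum_{i\in S}\log\frac{A_{ij'}}{A_{ij}}.$$
This is positive when all raters prefer $j'$, which proves consensus ordering for products. The proof for users is symmetric.

Suppose first that the third case were used on every entry. The expected loss would be $\mathbb EL/(m+1)$, where $L$ is the loss of Algorithm 2 on $m+1$ independent draws. Since $\mathbb EL_B\le(m+1)\mathcal R_B$, Theorem 3 and Minkowski's inequality bound this by the first term of the claim. Copying observed entries can only reduce the loss. As $\ell\le\kappa^2$, it remains to bound the probability of the second case.

Fix a column $j$ of mass $\mu_j>0$. Condition on which draws fall in this column, say $m_j$ of them, and on the values of all other draws. The other columns now have at most $N$ fixed rater sets. For a set $S'$ of users, let $u(S')$ be the mass of its complement under $\mu(\cdot\mid j)$. The rater set $S$ of column $j$ satisfies
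$$\Pr(S=S')\le(1-u(S'))^{m_j}\le e^{-m_ju(S')}.$$
Therefore $\Pr(j\text{ is tied and }u(S)>z)\le\min\{1,Ne^{-m_jz}\}$. For $m_j\ge1$, integrating over $z$ gives
$$\mathbb E\big[u(S)\mathbf 1_{\{j\text{ tied}\}}\big]\le\frac{1+\log N}{m_j}\le\frac{2(1+\log N)}{m_j+1}.$$
For $m_j=0$ the left side is zero. Since $m_j$ is binomial, $\mathbb E[1/(m_j+1)]\le1/((m+1)\mu_j)$. So the probability that the fresh entry is unobserved, lies in column $j$, and finds that column tied is at most $2(1+\log N)/(m+1)$. Sum this bound over all $N$ rows and columns. ∎

**Corollary 2 (Tensors).** *Let an $I_1\times\dots\times I_D$ tensor of positive ratings be revealed in any order. Split its modes into two nonempty groups $S$ and $S^c$, and put $N=\prod_{d\in S}I_d+\prod_{d\notin S}I_d$. Algorithm 2, applied to this unfolding, is unit consistent under scalings of every mode. It satisfies Theorem 3 with $w=r$ against every positive tensor that is a sum of $r$ nonnegative rank-one tensors.*

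*Proof.* Mode scalings are row or column scalings of the unfolding, and each nonnegative rank-one tensor unfolds to a nonnegative rank-one matrix. ∎

For the user, product and feature tensors considered in [1], one may take $N=I_1+I_2I_3$. This is linear in the numbers of users and products when the number $I_3$ of features is fixed.

## 5 Results and Discussion

For noiseless data and $\kappa=2$, Theorems 3 and 4 give the following bounds on the worst-case total loss. The lower bounds apply for $r\le\min\{I_1,I_2\}$ and $3\le w\le3\sqrt{\min\{I_1,I_2\}}$.

| Class of rating matrices | Algorithm 2 | Every algorithm |
|---|---|---|
| Latent width $w$ | $O(w^2N)$ | $\Omega(w^2N)$ |
| Rank $r$ with entries in $[1,5]$, then arbitrarily rescaled | $O(rN)$ | $\Omega(rN)$ |
| Nonnegative rank $r$ | $O(r^2N)$ | $\Omega(rN)$ |

The hard matrices of Theorem 4 have all units equal to $1$. In the first two rows, therefore, ignorance of the units and exact unit consistency together cost only a constant factor.

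The results have limits. For nonnegative rank, the upper and lower bounds differ by a factor of $r$. The running time is a large polynomial, far above the cost of MCA, and we report no experiments. The tensor bound comes from an unfolding, so it is of order $n^{\lceil D/2\rceil}$ when all $D$ modes have size $n$.

## 6 Conclusion and Future Work

Unit consistency and consensus ordering do not confine a recommender to rank one. A model with a separate unknown unit for every user and attribute can be learned in polynomial time, in relative error and from any order of observations, with a loss that is optimal in its latent width. Two questions remain open: whether $O(rN)$ loss can be attained efficiently at nonnegative rank $r$, and whether the guarantee of Theorem 7 can be reached in nearly linear time.

## References

[1] T. Nguyen, S. T. Truong, J. Uhlmann. A simple and scalable tensor completion algorithm via latent invariant constraint for recommendation system. arXiv:2206.13355, 2022.

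[2] T. Nguyen, J. Uhlmann. Tensor completion with provable consistency and fairness guarantees for recommender systems. *ACM Trans. Recommender Systems* 1(3), 2023.

[3] T. Nguyen, J. Uhlmann. Imposing consistency properties on blackbox systems with applications to SVD-based recommender systems. Preprint, 2023.

[4] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[5] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

[6] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[7] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023.

[8] S. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.*, 2009.

[9] J. Hook. Min-plus algebraic low rank matrix approximation: a new method for revealing structure in networks. arXiv:1708.06552, 2017.

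[10] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[11] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[12] P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.

[13] K. Moridomi, K. Hatano, E. Takimoto. Online linear optimization with the log-determinant regularizer. *IEICE Trans. Inf. Syst.*, 2018.

[14] M. Herbster, S. Pasteris, M. Pontil. Mistake bounds for binary matrix completion. *NeurIPS*, 2016.

[15] M. Kempka, W. Kotłowski, M. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. *ICML*, 2019.

[16] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[18] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.*, 2011.

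[19] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[20] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[21] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

[22] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.

[23] E. Cohen, E. Halperin, H. Kaplan, U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.*, 2003.

[24] C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. *J. Algorithms*, 2004.
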